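# Fast Maxwell Solvers for Piecewise Homogeneous Cavities of General Shape on Cartesian Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct fast solvers for the time-harmonic Maxwell equations in closed, lossless cavities with piecewise constant coefficients, discretized by lowest-order Nédélec elements on $N$ cells of a uniform Cartesian mesh. In two dimensions, the walls and material interfaces may be any fixed finite set of rectifiable curves. In exact arithmetic, the discrete problem is then solved in $\mathcal O(N\log^4N)$ operations at every non-zero, non-resonant frequency. In floating-point arithmetic with logarithmic word length, it is solved to relative accuracy $\eta$ in $\delta^{-1}N\,\mathrm{polylog}(N/(\delta\eta))$ operations. The second bound holds for all but a fraction $\delta$ of the frequencies in any octave $[\omega_0,2\omega_0]$, $\omega_0\ge1$, that has at least two cells per wavelength. In three dimensions, with Lipschitz interfaces and a fixed number of cells per wavelength, the floating-point result holds with $N^{4/3}$ in place of $N$. The solvers combine exact discrete eigen-decompositions on the squares of a quadtree. They produce a reduced system whose size, cost of application and typical condition number are all bounded by the number of interface cells, up to logarithms.

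## 1. Introduction

A time-harmonic electric field in a planar cavity $\Omega$ satisfies
$$
\operatorname{curl}(\mu^{-1}\operatorname{rot}\boldsymbol u)-\omega^2\varepsilon\boldsymbol u=\boldsymbol f\quad\text{in }\Omega, \tag{1.1}
$$
with an essential or a natural condition on each part of the wall,
$$
\boldsymbol u\times\boldsymbol n=0\qquad\text{or}\qquad\operatorname{rot}\boldsymbol u=0. \tag{1.2}
$$
Here $\omega$ is the frequency, $\varepsilon>0$ is the permittivity and $\mu>0$ is the permeability.

For a rectangle with constant coefficients, Wang, Jia, Cao, Li and Zhang [1] found the exact eigen-decomposition of the lowest-order edge element discretization. It solves (1.1) on an $n\times n$ mesh in $\mathcal O(n^2\log n)$ operations, however large $\omega$ is. They treat variable coefficients by preconditioning in the definite case, and they name general domains and three dimensions as the next goals. This raises the question of whether a nearly linear cost at high frequency is peculiar to the rectangle.

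Several classes of methods apply to general domains. Capacitance matrix methods [2, 3] reduce the problem to a dense system on the boundary. They are nearly optimal for the Laplace equation, but their conditioning deteriorates at high frequency. Nested dissection [4, 5] is insensitive to the frequency and needs $\mathcal O(N^{3/2})$ operations in two dimensions and $\mathcal O(N^2)$ in three. With a matrix multiplication algorithm of exponent $w>2$, these exponents become $w/2$ and $2w/3$ [6]. Low-rank compression loses its advantage when $\omega$ is proportional to $n$ [7, 8], except in special geometries such as elongated ones [9]. Sweeping methods [10, 11] rely on waves leaving the domain after few reflections. The fast multipole method [12] makes each step of a boundary iteration cheap, but iteration bounds under strong trapping rest on spectral assumptions [13].

A closed cavity is a difficult case for iterative methods. Nothing is absorbed, and for $\omega$ proportional to $n$ the relative distance to the nearest resonance is typically of order $1/N$. To our knowledge, no nearly linear bound has been proved for such cavities when the shape is general.

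The purpose of this paper is to prove such a bound. We tile $\Omega$ by homogeneous squares and denote by $P$ the sum of their side lengths, measured in cells. For fixed rectifiable walls and interfaces, $P=\mathcal O(n\log n)$. On each square we apply the eigen-decomposition of [1], retain the nearly resonant modes, and eliminate all the others exactly. There are three main results.

1. In two dimensions and in exact arithmetic, the discrete problem is solved in $\mathcal O(P^2\log^2n)$ operations at every non-zero, non-resonant frequency (Theorem 4.1).

2. Consider an octave above $\omega=1$ with at least two cells per wavelength. Outside a fraction $\delta$ of it, the scaled reduced system has condition number $\mathcal O(P/\delta)$ up to logarithms (Theorem 5.1). This gives a floating-point solver with logarithmic word length and cost $\mathcal O(P^2/\delta)$, again up to logarithms (Theorem 6.1). No assumption is made on trapping, on narrow passages or on the spacing of resonances.

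3. In three dimensions, with a fixed number of cells per wavelength, the same construction costs $\mathcal O(N^{4/3}/\delta)$ up to logarithms, outside a fraction $\delta$ of the octave (Theorem 7.1).

The construction draws on several earlier ideas. The multipliers are those of hybridized mixed methods [14]. Retaining selected interior modes is the principle of component mode synthesis [15], and evaluating a separable solution only on a few mesh lines goes back to [16]. Fast matrix–vector products have long been used to turn Krylov methods into direct ones [17, 18]. Lemma 2.3 is a discrete counterpart of the boundary quasi-orthogonality of Barnett and Hassell [19]. Estimates valid for most frequencies were developed for scattering problems in [20]. The main new ingredient is Theorem 5.1, which shows that a suitable choice and scaling of the retained modes lowers the typical condition number from $N$ to $P$.

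The paper is organized as follows. Section 2 contains the discretization and the one-dimensional transforms. Section 3 derives the reduced system, and Section 4 solves it in exact arithmetic. Its conditioning is analyzed in Section 5, and the floating-point solver is given in Section 6. Section 7 treats three dimensions, and Section 8 concludes.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. A symmetric matrix is identified with its quadratic form, $A(x)=x^{\mathsf T}Ax$. We assume that $c_0^{-1}\le\varepsilon,\mu\le c_0$. The positive constants $C$ and $c$ depend only on $c_0$, and $A\asymp B$ means $cB\le A\le CB$. The same is true of the constants in all bounds stated in terms of $P$.

An *operation* is an arithmetic operation, a comparison, or an evaluation of a square root, exponential, sine or cosine. On $b$-bit numbers, each costs $b^{\mathcal O(1)}$ bit operations.

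### 2.2. Approximation spaces and numerical schemes

Let $n\ge2$ be a power of two and $h=1/n$. Let $\Omega$ be any union of $N$ cells of the uniform $n\times n$ mesh of $[0,1]^2$, with $\varepsilon$ and $\mu$ constant on each cell. Every boundary edge is declared either essential or natural. The lowest-order Nédélec space $U_h$ has one degree of freedom, the tangential integral, on each edge that is not essential.

The Galerkin scheme for (1.1)–(1.2), multiplied by $h^2$, is
$$
(K-zM)u=f,\qquad K=R^{\mathsf T}\mu^{-1}R,\qquad z=\omega^2h^2. \tag{2.1}
$$
Here $\mu$ is regarded as a diagonal matrix and $R$ is the cell–edge incidence matrix. We orient the edges so that $(R^{\mathsf T}p)_e$ is the value of $p$ to the right of (or above) $e$ minus its value to the left of (or below) $e$. A missing cell counts as zero.

Each cell contributes $\frac{\varepsilon}{6}\begin{pmatrix}2&1\\1&2\end{pmatrix}$ to $M$ for each of its two pairs of parallel edges. Hence $M$ is a direct sum of uniformly conditioned tridiagonal matrices, and $M^{-1}$ is applied in $\mathcal O(N)$ operations.

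For $z\ne0$, the substitution $p=\mu^{-1}Ru$ shows that (2.1) is equivalent to
$$
(RM^{-1}R^{\mathsf T}-z\mu)\,p=b:=RM^{-1}f,\qquad u=z^{-1}M^{-1}(R^{\mathsf T}p-f). \tag{2.2}
$$

### 2.3. Partitions into homogeneous squares

Let $d\in\{2,3\}$ be the dimension. Fix a partition $\mathcal Q$ of $\Omega$ into dyadic squares (cubes if $d=3$), on each of which $\varepsilon$ and $\mu$ are constant. Single cells are allowed. If $Q$ has $s_Q$ cells per side, we set
$$
P=\sum_{Q\in\mathcal Q}s_Q^{\,d-1}.
$$
Note that $N\le P^2$. All theorems below hold for any such partition. The geometry enters only through the next lemma.

**Lemma 2.1.** *Suppose that $\Gamma\subset[0,1]^d$ meets at most $A\,2^{m(d-1)}$ closed dyadic cubes of side $2^{-m}$, for every $m\ge0$. Suppose that membership in $\Omega$ and the values of $\varepsilon,\mu$ are sampled at the cell centres from functions that are constant on each component of $[0,1]^d\setminus\Gamma$. Then a partition with $P\le C(1+A\log n)n^{d-1}$ is found in $\mathcal O(n^d)$ operations.*

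*Proof.* Take the maximal dyadic cubes in $\Omega$ on which the coefficients are constant. They are found in one pass from the cells upwards. The parent of such a cube, if it exists, meets $\Gamma$. Thus the children of parents of side $2^{-m}$ contribute at most $2^dA\,2^{m(d-1)}(n2^{-m-1})^{d-1}=2An^{d-1}$ to $P$. Summing over $m<\log_2n$ gives the bound. $\square$

The hypothesis holds for finitely many rectifiable curves in the plane, and for finitely many Lipschitz surfaces in space.

### 2.4. Discrete sine and cosine transforms

Consider a line of $s$ cells. Let $D\in\mathbb R^{(s+1)\times(s+1)}$ be the mass matrix of linear elements of unit length, so that $\frac16I\le D\le I$. Define $G\in\mathbb R^{(s+1)\times s}$ by $(Gp)_m=p_{m+1}-p_m$ for $0\le m\le s$, with $p_0=p_{s+1}=0$. For $1\le i\le s$, put $\xi_i=i\pi/s$ and
$$
\psi_i=\nu_i\big(\sin(m-\tfrac12)\xi_i\big)_{m=1}^{s},\qquad \chi_i=(\cos m\xi_i)_{m=0}^{s},
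$$
where $\nu_i=\sqrt{2/s}$ for $i<s$ and $\nu_s=\sqrt{1/s}$. The $\psi_i$ form the orthonormal DST-II basis, and expansion in this basis takes $\mathcal O(s\log2s)$ operations. The following identities are those used for natural boundary conditions in [1, Section 5].

**Lemma 2.2.** *We have $D^{-1}G\psi_i=t_i\chi_i$ and $G^{\mathsf T}D^{-1}G\psi_i=a_i\psi_i$, where*
$$
t_i=\frac{6\nu_i\sin(\xi_i/2)}{2+\cos\xi_i},\qquad a_i=\frac{12\sin^2(\xi_i/2)}{2+\cos\xi_i}=\frac{18}{2+\cos\xi_i}-6 .
$$
*The $a_i$ are strictly increasing, and*
$$
4i^2/s^2\le a_i\le3\xi_i^2,\qquad t_i^2\le6a_i/s. \tag{2.3}
$$

*Proof.* Let $J=\operatorname{diag}(\frac12,1,\dots,1,\frac12)$. The addition formulas give
$$
G\psi_i=2\nu_i\sin\tfrac{\xi_i}2\,J\chi_i,\qquad D\chi_i=\tfrac{2+\cos\xi_i}{3}J\chi_i,\qquad \nu_iG^{\mathsf T}\chi_i=2\sin\tfrac{\xi_i}2\,\psi_i .
$$
These imply both identities. The bounds follow from $\xi/\pi\le\sin(\xi/2)\le\xi/2$ on $[0,\pi]$. $\square$

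The numbers $a_i$ accumulate near zero, but there they are also small. The next lemma makes this balance precise.

**Lemma 2.3.** *Let $0<k\le\pi$, and let $I\subset(-\infty,1.1k^2]$ be an interval of length at most $k/s$. Then*
$$
\sum_{i:\,a_i\in I}a_i\le Ck^2 .
$$

*Proof.* If $a_i\in I$, then $a_i<11$, so $\xi_i\le\arccos(-16/17)<\pi$. With $a_0=\xi_0=0$, we obtain
$$
a_i-a_{i-1}\ge2(\cos\xi_{i-1}-\cos\xi_i)=4\sin\big(\xi_i-\tfrac{\pi}{2s}\big)\sin\tfrac{\pi}{2s}\ge c\,\xi_i/s .
$$
By (2.3), $a_i\le Ck\xi_i\le Cks\,(a_i-a_{i-1})$. The first term of the sum is at most $1.1k^2$. The bounds for the other terms telescope to at most $Cks|I|\le Ck^2$. $\square$

## 3. Exact eigen-decompositions on the squares and the reduced system

Let $\Sigma$ be the set of mesh edges on the sides of the squares, excluding the natural boundary edges. Then $|\Sigma|\le4P$. We introduce multipliers $y\in\mathbb R^\Sigma$, extended by zero to the natural edges. The restriction of $y$ to $\partial Q$ is denoted by $y_Q$.

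A row or column of $Q$ has cell values $p_1,\dots,p_s$ and two end values $y_-,y_+$, where $s=s_Q$. Its vector of differences is
$$
g=(p_1-y_-,\ p_2-p_1,\ \dots,\ y_+-p_s)^{\mathsf T}.
$$
Define
$$
\mathcal A_Q(p,y)=\varepsilon_Q^{-1}\sum_{\text{rows and columns of }Q}g^{\mathsf T}D^{-1}g,\qquad \mathcal M_Q(p,y)=\mu_Q\|p_Q\|^2, \tag{3.1}
$$
and let $\mathcal A=\sum_Q\mathcal A_Q$ and $\mathcal M=\sum_Q\mathcal M_Q$.

**Lemma 3.1.** *For $z\ne0$, the matrix $\mathcal A-z\mathcal M$ is invertible if and only if $K-zM$ is. In that case, the vector $p$ in (2.2) is determined by*
$$
(\mathcal A-z\mathcal M)\begin{pmatrix}p\\y\end{pmatrix}=\begin{pmatrix}b\\0\end{pmatrix}. \tag{3.2}
$$

*Proof.* Give every square its own copy of each of its edges. Let $\widetilde R$ and $\widetilde M$ be the incidence and mass matrices of this broken space. Then $\widetilde M$ is a direct sum of matrices $\varepsilon_QD$. The vectors $g$ together form $\widetilde R^{\mathsf T}p+B^{\mathsf T}y$, where $B$ takes the jump on an interior edge of $\Sigma$ and the signed value on an essential edge.

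The matrix $B$ has full row rank and its kernel is $U_h$. Hence the $y$-block $B\widetilde M^{-1}B^{\mathsf T}$ of $\mathcal A$ is positive definite. Moreover, $\min_y\mathcal A(p,y)$ is the squared dual norm of the functional $\widetilde R^{\mathsf T}p$ restricted to $\ker B$, which equals $p^{\mathsf T}RM^{-1}R^{\mathsf T}p$. Eliminating $y$ from (3.2) therefore gives (2.2). $\square$

Fix a square $Q$. Let $\widehat p_{ij}$ be the coefficients of $p_Q$ in the basis $\psi_i\otimes\psi_j$. Let $\widehat y^{\,l},\widehat y^{\,r},\widehat y^{\,b},\widehat y^{\,t}$ be the transforms of $y$ on the left, right, bottom and top sides. Set
$$
\lambda_{ij}=a_i+a_j,\qquad k^2=z\varepsilon_Q\mu_Q .
$$
By Lemma 2.2,
$$
\varepsilon_Q(\mathcal A_Q-z\mathcal M_Q)(p,y)=\sum_{i,j}\Big[(\lambda_{ij}-k^2)\widehat p_{ij}^{\,2}+2\widehat p_{ij}(Zy)_{ij}\Big]+A^0_Q(y), \tag{3.3}
$$
where
$$
(Zy)_{ij}=t_i\big((-1)^i\widehat y^{\,r}_j-\widehat y^{\,l}_j\big)+t_j\big((-1)^j\widehat y^{\,t}_i-\widehat y^{\,b}_i\big). \tag{3.4}
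$$
The form $A^0_Q(y)=\varepsilon_Q\mathcal A_Q(0,y)$ couples only the two ends of each row or column.

Choose a set $\mathcal R_Q$ of *retained* modes that contains every pair with $\lambda_{ij}=k^2$. The other modes are eliminated from (3.2) by
$$
\widehat p_{ij}=\frac{\varepsilon_Q\widehat b_{ij}-(Zy)_{ij}}{\lambda_{ij}-k^2},\qquad (i,j)\notin\mathcal R_Q. \tag{3.5}
$$
What remains is a symmetric system $Hx=r$ for the vector $x$ of multipliers and retained coefficients, with
$$
H(x)=\sum_Q\frac1{\varepsilon_Q}\bigg[A_Q^0(y)-\sum_{(i,j)\notin\mathcal R_Q}\frac{(Zy)_{ij}^2}{\lambda_{ij}-k^2}+\sum_{(i,j)\in\mathcal R_Q}\Big((\lambda_{ij}-k^2)\widehat p_{ij}^{\,2}+2\widehat p_{ij}(Zy)_{ij}\Big)\bigg]. \tag{3.6}
$$
Since $H$ is a Schur complement, it is invertible whenever $\mathcal A-z\mathcal M$ is. In the transformed coordinates, $H^{-1}$ is then a principal submatrix of $(\mathcal A-z\mathcal M)^{-1}$.

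We summarize the procedure.

> **Algorithm 1.** Solve (2.1).
>
> 1. Compute $b=RM^{-1}f$ and its sine transform $\widehat b$ on each square.
> 2. Choose the sets $\mathcal R_Q$, and form $r$ by substituting (3.5) into (3.2).
> 3. Solve $Hx=r$ by an iteration, without forming $H$.
> 4. Recover the eliminated modes from (3.5), and obtain $p$ by the inverse transforms.
> 5. Return $u=z^{-1}M^{-1}(R^{\mathsf T}p-f)$.

Steps 1, 2, 4 and 5 cost $\mathcal O(N\log n)$ operations. The next lemma shows that the iterations in Step 3 need not visit the interiors of the squares.

**Lemma 3.2.** *After $\mathcal O(N)$ operations of preparation, the contribution of $Q$ to a product with $H$ requires $\mathcal O(s\log2s+|\mathcal R_Q|)$ operations and a bounded number of truncated Cauchy sums*
$$
(w_i)_{i=1}^s\ \longmapsto\ \Big(\sum_{i:\,(i,j)\notin\mathcal R_Q}\frac{w_i}{a_i+a_j-k^2}\Big)_{j=1}^s , \tag{3.7}
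$$
*or sums of the same form with $i$ and $j$ interchanged.*

*Proof.* Transform $y$ on the four sides. The form $A^0_Q$ and the retained terms in (3.6) are applied directly. Now insert (3.4) into the sum over the eliminated modes. Equal or opposite sides interact only through equal tangential indices $j$, with the factors $\sum_i(\pm1)^it_i^2/(\lambda_{ij}-k^2)$. These factors are computed once, in $\mathcal O(s^2)$ operations. Perpendicular sides interact through (3.7), with diagonal scalings on both sides. Finally, transform back. $\square$

**Remark 3.1.** The matrix $R$ annihilates discrete gradients. Hence Step 5 yields the discrete Gauss's law $-\omega^2(\varepsilon\boldsymbol u_h,\nabla q_h)=(\boldsymbol f,\nabla q_h)$ for any vector $p$. Stopping the iteration early does not affect this constraint.

## 4. Fast solver in exact arithmetic

In this section we retain only the modes with $\lambda_{ij}=k^2$. There is at most one for each $j$, so $H$ has order at most $5P$.

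**Theorem 4.1.** *Let $d=2$, and let $z\ne0$ be any real number for which $K-zM$ is invertible. In exact arithmetic, Algorithm 1 solves (2.1) in $\mathcal O(P^2\log^2n)$ operations. For a fixed geometry as in Lemma 2.1, the cost is $\mathcal O(n^2\log^4n)$.*

*Proof.* Write $\sum_iw_i/(a_i-\zeta)=F(\zeta)/\Pi(\zeta)$ with $\Pi(\zeta)=\prod_i(\zeta-a_i)$. Adding $s$ simple fractions takes $\mathcal O(s\log^22s)$ operations, and so does evaluating a polynomial of degree at most $s$ at $s$ points [21, Chapter 10].

Let $\zeta_j=k^2-a_j$. If $\Pi(\zeta_j)\ne0$, the $j$-th entry of (3.7) is $F(\zeta_j)/\Pi(\zeta_j)$. Otherwise it is the constant term of the Laurent expansion of $F/\Pi$ at $\zeta_j$, namely
$$
\Big(\frac{F'}{\Pi'}-\frac{F\,\Pi''}{2(\Pi')^2}\Big)(\zeta_j).
$$
By Lemma 3.2, a product with $H$ therefore costs $\mathcal O(P\log^2n)$ operations. The conjugate gradient method for the positive definite system $H^2x=Hr$ terminates within $5P$ steps [17]. The other steps of the algorithm cost $\mathcal O(N\log n)$, and $N\le P^2$. $\square$

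Neither finite termination nor fast polynomial arithmetic survives rounding. A solver in finite precision requires a bound on the condition number, to which we now turn.

## 5. Conditioning of the reduced system

Fix an octave $\omega\in[\omega_0,2\omega_0]$ with
$$
\omega_0\ge1,\qquad 2\omega_0h\max\sqrt{\varepsilon\mu}\le\pi . \tag{5.1}
$$
The second inequality asks for two cells per wavelength. Put $z_0=\omega_0^2h^2$ and, on each square, $k_0^2=z_0\varepsilon_Q\mu_Q$. Then $z\in[z_0,4z_0]$ and $k_0\le k\le2k_0\le\pi$.

From now on, a mode is retained when the computed value of $|\lambda_{ij}-k^2|$ is below $k/(6s)$. To allow for rounding, the analysis uses only that
$$
|\lambda_{ij}-k^2|<\frac{k}{4s}\ \text{ on }\mathcal R_Q,\qquad |\lambda_{ij}-k^2|\ge\frac{k}{8s}\ \text{ off }\mathcal R_Q. \tag{5.2}
$$

Call a mode *low* if $\lambda_{ij}<1.1k^2$. By (2.3), $\lambda_{ij}\ge8/s^2$. Hence, if $ks\le5/2$, there are no low modes and no retained modes. If $ks>5/2$, every retained mode satisfies $0.9k^2<\lambda_{ij}<1.1k^2$.

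For a retained mode, the larger of $a_i,a_j$ is thus at least $0.45k^2$. Once the other index is fixed, Lemma 2.3 leaves a bounded number of choices. Consequently,
$$
|\mathcal R_Q|\le Cs . \tag{5.3}
$$

To scale $H$, we use the positive definite form $\mathcal E=\mathcal A+z_0\mathcal M$ and its Schur complement $S$:
$$
S_Q(y)=\min_p(\mathcal A_Q+z_0\mathcal M_Q)(p,y),\qquad S=\sum_QS_Q .
$$
The scaling is
$$
W(x)=S(y)+\sum_Q\frac{k_0}{s}\sum_{(i,j)\in\mathcal R_Q}\widehat p_{ij}^{\,2}. \tag{5.4}
$$

### 5.1. An upper bound at every frequency

**Lemma 5.1.** *Under (5.1)–(5.2), $|H(x)|\le C(\log n)\,W(x)$ for every $x$ and every $z\in[z_0,4z_0]$.*

*Proof.* We work on one square. By (3.3), the minimizer in the definition of $S_Q$ has the coefficients $p^*_{ij}=-(Zy)_{ij}/(\lambda_{ij}+k_0^2)$. It follows that
$$
\varepsilon_QS_Q(y)=A_Q^0(y)-\sum_{i,j}\frac{(Zy)_{ij}^2}{\lambda_{ij}+k_0^2},\qquad k_0^2\|p^*\|^2\le\varepsilon_QS_Q(y).
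$$
The bracket in (3.6) is therefore equal to
$$
\varepsilon_QS_Q(y)-\sum_{(i,j)\notin\mathcal R_Q}\frac{(k^2+k_0^2)(Zy)_{ij}^2}{(\lambda_{ij}-k^2)(\lambda_{ij}+k_0^2)}
+\sum_{(i,j)\in\mathcal R_Q}\Big[\frac{(Zy)_{ij}^2}{\lambda_{ij}+k_0^2}+(\lambda_{ij}-k^2)\widehat p_{ij}^{\,2}+2\widehat p_{ij}(Zy)_{ij}\Big]. \tag{5.5}
$$

For a mode that is not low, $\lambda_{ij}+k_0^2\le21(\lambda_{ij}-k^2)$. Its term in (5.5) is thus at most $105k_0^2(p^*_{ij})^2$ in modulus, and all such terms add up to at most $CS_Q(y)$. This settles the case $ks\le5/2$.

Now let $ks>5/2$. We first prove the trace inequality
$$
k\|y_Q\|^2\le CS_Q(y). \tag{5.6}
$$
On a row or column, $y_-^2\le2p_m^2+2m\|g\|^2$ for every $m$. Averaging over $1\le m\le\lceil1/k\rceil\le s$ gives
$$
ky_-^2\le C\Big(k^2\sum_mp_m^2+\|g\|^2\Big).
$$
The same holds for $y_+$. Sum over the rows and columns, use $D^{-1}\ge I$, and minimize over $p$ to obtain (5.6).

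Next, let $I\subset(-\infty,1.1k^2]$ be an interval of length at most $k/s$. By (3.4) and (2.3),
$$
(Zy)_{ij}^2\le\frac{24a_i}{s}\big((\widehat y^{\,l}_j)^2+(\widehat y^{\,r}_j)^2\big)+\frac{24a_j}{s}\big((\widehat y^{\,b}_i)^2+(\widehat y^{\,t}_i)^2\big).
$$
Applying Lemma 2.3 to the intervals $I-a_j$ and $I-a_i$, we find
$$
\sum_{\lambda_{ij}\in I}(Zy)_{ij}^2\le C\,\frac{k^2}{s}\,\|y_Q\|^2. \tag{5.7}
$$

The eliminated low modes are covered by intervals of length at most $k/(8s)$ at distances $mk/(8s)$ from $k^2$, where $1\le m\le8ks$. There are at most two intervals for each $m$. Since $(k^2+k_0^2)/(\lambda_{ij}+k_0^2)\le5$, these modes contribute at most
$$
C\sum_{m\le8ks}\frac{s}{mk}\cdot\frac{k^2}{s}\|y_Q\|^2\le Ck\log(2s)\,\|y_Q\|^2
$$
to the modulus of (5.5).

For a retained mode, we use (5.2), the bound $1/(\lambda_{ij}+k_0^2)\le Cs/k$, and
$$
2|\widehat p_{ij}(Zy)_{ij}|\le\frac ks\widehat p_{ij}^{\,2}+\frac sk(Zy)_{ij}^2 .
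$$
By (5.7), the last sum in (5.5) is at most $C\frac ks\sum_{\mathcal R_Q}\widehat p_{ij}^{\,2}+Ck\|y_Q\|^2$ in modulus. Applying (5.6) and summing over $Q$ completes the proof. $\square$

### 5.2. A lower bound at most frequencies

**Lemma 5.2.** *Let $\mathcal A,\mathcal M,\mathcal W$ be positive semidefinite matrices of order $q$, and suppose that $\mathcal E=\mathcal A+z_0\mathcal M$ is positive definite. For $0<\delta\le\frac12$, there is a subset of $[z_0,4z_0]$ of measure at most $\delta z_0$, outside which $\mathcal A-z\mathcal M$ is invertible and*
$$
\|\mathcal W^{1/2}(\mathcal A-z\mathcal M)^{-1}\mathcal W^{1/2}\|\le\frac{40}{\delta}\log\Big(\frac{32q}{\delta}\Big)\operatorname{tr}(\mathcal E^{-1}\mathcal W).
$$

*Proof.* Take an $\mathcal E$-orthonormal basis with $\mathcal Mv_j=m_j\mathcal Ev_j$. Since $\mathcal A-z\mathcal M=\mathcal E-(z+z_0)\mathcal M$, the norm in question is at most
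$$
\Phi(z)=\sum_j\frac{\mathcal W(v_j)}{|1-(z+z_0)m_j|},\qquad\text{and}\qquad\sum_j\mathcal W(v_j)=\operatorname{tr}(\mathcal E^{-1}\mathcal W).
$$
If $m_j\le1/(10z_0)$, the denominator is at least $1/2$. Otherwise it is at least $|z-z_j|/(10z_0)$, where $z_j=m_j^{-1}-z_0$ satisfies $|z-z_j|\le8z_0$.

Remove all $z$ within $\delta z_0/(4q)$ of one of these points $z_j$. The removed set has measure at most $\delta z_0/2$. The integral of $\Phi$ over the remaining set is at most $20z_0\log(32q/\delta)\operatorname{tr}(\mathcal E^{-1}\mathcal W)$. By Markov's inequality, the asserted bound fails on a further set of measure at most $\delta z_0/2$. $\square$

**Theorem 5.1.** *Let $d=2$, assume (5.1)–(5.2), and let $0<\delta\le\frac12$. There is a subset of $[\omega_0,2\omega_0]$ of measure at most $\delta\omega_0$, outside which (2.1) is uniquely solvable and every eigenvalue $\theta$ of $W^{-1}H$ satisfies*
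$$
\frac{c\,\delta}{P\log(n/\delta)}\le|\theta|\le C\log n .
$$

*Proof.* The upper bound is Lemma 5.1. For the lower bound, define
$$
\mathcal W(p,y)=S(y)+\sum_Q\frac{k_0}{s}\sum_{\lambda_{ij}\le5k_0^2}\widehat p_{ij}^{\,2}.
$$
This form does not depend on $z$. Every retained mode satisfies $\lambda_{ij}<1.1k^2\le5k_0^2$. Therefore $W^{1/2}H^{-1}W^{1/2}$ is a principal submatrix of $\mathcal W^{1/2}(\mathcal A-z\mathcal M)^{-1}\mathcal W^{1/2}$.

A positive semidefinite form of rank $\ell$ that is bounded by $\gamma\mathcal E$ contributes at most $\gamma\ell$ to $\operatorname{tr}(\mathcal E^{-1}\mathcal W)$. The form $S(y)$ has rank at most $4P$ and is bounded by $\mathcal E$. The term belonging to $Q$ has rank at most $C(k_0s)^2$ by (2.3). It is bounded by $C\mathcal E/(k_0s)$, because $k_0^2\|p_Q\|^2\le C\mathcal E(p,y)$. Hence
$$
\operatorname{tr}(\mathcal E^{-1}\mathcal W)\le4P+C\sum_Qk_0s\le CP .
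$$
Apply Lemma 5.2 with $q\le Cn^2$. A set of measure $\delta z_0$ in $z$ corresponds to a set of measure at most $\delta\omega_0/2$ in $\omega$. Unique solvability follows from Lemma 3.1. $\square$

**Remark 5.1.** The octave may contain of the order of $N$ resonances, and each of them makes $H$ singular. The trace bound says that in this case an average eigenfunction carries only a share $\mathcal O(P/N)$ of its energy in the reduced variables. This is the source of the gain from $N$ to $P$.

## 6. Fast solver in finite precision

Let $0<\eta\le\frac12$ be the required relative accuracy, and put
$$
L=\log\frac{n}{\delta\eta}.
$$
It remains to apply the scaling $W^{-1}$ and the sums (3.7) quickly and stably.

### 6.1. A planar preconditioner

Starting from $Q$, repeatedly split into four every subsquare that touches $\partial Q$ and is not a single cell. Call the resulting subsquares *blocks*. The blocks of side $\ell\ge2$ fill the frame at distance between $\ell$ and $2\ell$ from $\partial Q$, and single cells fill the rest. Thus there are $\mathcal O(s)$ blocks, and the sides of touching blocks differ by a factor of at most two.

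Write $X\sim X'$ if two blocks of $Q$ share a segment. Let $|X|$ be the number of cells in $X$, and let $X(e)$ be the cell of $Q$ next to the edge $e\subset\partial Q$. With one unknown $v_X$ per block, define
$$
\mathcal T(v,y)=\sum_Q\Big[\sum_{X\sim X'}(v_X-v_{X'})^2+\sum_{e\subset\partial Q}(v_{X(e)}-y_e)^2+z_0\sum_X|X|v_X^2\Big], \tag{6.1}
$$
and let $T(y)=\min_v\mathcal T(v,y)$.

**Lemma 6.1.** *We have $T\asymp S$. After $\mathcal O(P^{3/2})$ operations of preparation, $T^{-1}$ is applied in $\mathcal O(P\log n)$ operations.*

*Proof.* Since $D\asymp I$, the form $\mathcal A_Q+z_0\mathcal M_Q$ is equivalent to the bracket in (6.1) with all blocks replaced by single cells. We compare the two forms on each square.

Given $p$, let $v_X$ be its mean over $X$. The boundary terms are unchanged, and the mass term does not increase. For two adjacent squares of equal side, the squared difference of the means is at most the sum of the squared differences of $p$ between neighbouring cells in their union. This follows by telescoping along mesh lines and applying the Cauchy–Schwarz inequality. If one block is twice as large as its neighbour, apply the same fact to its four quarters. Each block has a bounded number of neighbours, so $T\le CS$.

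Conversely, let $v$ be given. For a block $X$ of side $\ell_X$, put
$$
\varphi_X(\boldsymbol x)=\max\{0,\,1-4\operatorname{dist}(\boldsymbol x,X)/\ell_X\},\qquad \boldsymbol x\in Q,
$$
with distances measured in cells. The support of $\varphi_X$ meets only blocks that touch $X$. Let $p$ be the function $\sum_X\varphi_Xv_X/\sum_X\varphi_X$, sampled at the cell centres.

Denote by $o_X$ the maximum of $|v_{X'}-v_X|$ over the blocks $X'$ touching $X$. On $X$, we have $|p-v_X|\le o_X$ and $|\nabla p|\le Co_X/\ell_X$, and $|p|$ is at most the largest of the neighbouring values $|v_{X'}|$, including $|v_X|$. The $\mathcal O(\ell_X^2)$ differences associated with each block therefore add up to at most $C\sum_Xo_X^2$. Two touching blocks are joined by at most two steps of the relation $\sim$, so
$$
\sum_Xo_X^2\le C\sum_{X\sim X'}(v_X-v_{X'})^2 .
$$
The boundary and mass terms are controlled by the two pointwise bounds on $p$. Hence $S\le CT$.

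The matrix $\mathcal T$ is positive definite. Its graph is planar and has $\mathcal O(P)$ vertices. For a positive definite matrix with a planar graph on $m$ vertices, nested dissection computes a Cholesky factor with $\mathcal O(m\log m)$ non-zeros in $\mathcal O(m^{3/2})$ operations [5]. Finally, $T^{-1}$ is the $y$-block of $\mathcal T^{-1}$. $\square$

### 6.2. Truncated Cauchy sums

The following argument uses the recurrence technique of [22].

**Lemma 6.2.** *Let $\gamma>0$ be fixed, and choose $\mathcal R_Q$ as in Section 5. The sums (3.7) are evaluated with error at most $e^{-\gamma L}\|w\|$ in $\mathcal O(sL^2)$ operations on $\mathcal O(L)$-bit numbers.*

*Proof.* By (5.1)–(5.2), the moduli of the denominators lie in $[cn^{-2},C]$. For $\zeta$ in this range,
$$
\frac1\zeta=\int_{\mathbb R}\exp(\tau-\zeta e^\tau)\,d\tau .
$$
The integrand is analytic and decays uniformly in the strip $|\operatorname{Im}\tau|\le\pi/3$. Its $L^1$ norm on each horizontal line of the strip is at most $2/\zeta$. By [23, Theorem 5.1], the trapezoidal rule with step $\Delta$ has error at most $4\zeta^{-1}/(e^{2\pi^2/(3\Delta)}-1)$.

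Take $\Delta=1/(C'L)$ and truncate at $|\tau|\le C'L$, with $C'$ large. This approximates $1/\zeta$ to the required accuracy by $\mathcal O(L^2)$ exponentials $e^{-\sigma\zeta}$. Their weights and exponents are positive and at most $e^{\mathcal O(L)}$.

Since the $a_i$ increase, the eliminated indices with a positive denominator form, for each $j$, a final segment $i\ge i(j)$. For each exponent $\sigma$, compute
$$
V_s=w_s,\qquad V_i=w_i+e^{-\sigma(a_{i+1}-a_i)}V_{i+1}.
$$
Then
$$
\sum_{i\ge i(j)}w_ie^{-\sigma(\lambda_{ij}-k^2)}=e^{-\sigma(\lambda_{i(j),j}-k^2)}V_{i(j)} .
$$
The negative denominators form initial segments and are treated by the reversed recurrence. Each exponent costs $\mathcal O(s)$ operations. All multipliers in the recurrences lie in $[0,1]$, so rounding errors are amplified by at most $e^{\mathcal O(L)}$ in the weighted sum. $\square$

### 6.3. The iteration

Let $\widetilde W$ be the form (5.4) with $T$ in place of $S$. The matrix $Y=\widetilde W^{-1}H$ is self-adjoint in the $\widetilde W$ inner product. Outside the exceptional set of Theorem 5.1, Lemma 6.1 shows that the moduli of its eigenvalues lie in $[\theta_-,\theta_+]$, where
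$$
\theta_-=\frac{c\,\delta}{PL},\qquad\theta_+=CL .
$$
In Step 3 of Algorithm 1, we use the classical two-step iteration [24]
$$
x_{m+1}=x_m+\frac{4}{(\theta_++\theta_-)^2}\,Y\widetilde W^{-1}(r-Hx_m)+\rho^2(x_m-x_{m-1}),\qquad\rho=\frac{\theta_+-\theta_-}{\theta_++\theta_-}, \tag{6.2}
$$
with $x_0=x_{-1}=0$.

**Theorem 6.1.** *Let $d=2$, assume (5.1), and let $0<\delta,\eta\le\frac12$. There is a subset of $[\omega_0,2\omega_0]$ of measure at most $\delta\omega_0$, independent of $f$ and $\eta$, outside which the following holds. Algorithm 1 with (6.2) returns $\widetilde u$ satisfying $\|\widetilde u-u\|\le\eta\|u\|$ in*
$$
\mathcal O(\delta^{-1}P^2L^5)
$$
*floating-point operations on $\mathcal O(L)$-bit numbers. For a fixed geometry as in Lemma 2.1, the cost is $\mathcal O(\delta^{-1}n^2L^7)$.*

*Proof.* Put $\kappa=\theta_+/\theta_-=\mathcal O(\delta^{-1}PL^2)$. Along an eigenvector of $Y$, the error in (6.2) obeys
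$$
e_{m+1}=\beta e_m-\rho^2e_{m-1},\qquad|\beta|\le2\rho .
$$
Both characteristic roots have modulus $\rho$, so the fundamental solution is bounded by $(m+1)\rho^m$. If every step is perturbed by at most $\tau$ in the $\widetilde W$ norm, it follows that
$$
\|x_m-x\|_{\widetilde W}\le2(m+1)\rho^m\|x\|_{\widetilde W}+\kappa^2\tau . \tag{6.3}
$$

We next bound the rounding errors. Since $z_0\ge n^{-2}$, the eigenvalues of $\mathcal T$ and $\widetilde W$ lie between $n^{-C}$ and $n^C$. The transforms, and the Cholesky solves with $M$ and $\mathcal T$, therefore have relative errors at most $n^{\mathcal O(1)}$ times the unit roundoff [25, Chapters 10 and 24]. The divisors $z$ and $\lambda_{ij}-k^2$ are at least $cn^{-2}$ in modulus. The Cauchy sums are covered by Lemma 6.2.

Thus every linear map in Steps 1, 2, 4, 5 and in one step of (6.2) has norm $e^{\mathcal O(L)}$. For any fixed $\gamma$, each of them is evaluated with error at most $e^{-\gamma L}$ times the norm of its input, once the word length is a sufficiently large multiple of $L$.

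For large $\gamma$, induction with (6.3) shows that all computed iterates satisfy $\|x_m\|_{\widetilde W}\le C\kappa\|x\|_{\widetilde W}$. We may then take $\tau=e^{-(\gamma-C)L}\|x\|_{\widetilde W}$. After $\mathcal O(\kappa L)$ steps, the relative error in $x$ is at most $e^{-(\gamma-C)L}$, with a larger constant $C$ that does not depend on $\gamma$. Since $\|x\|\le e^{CL}\|f\|$ and $\|f\|\le C\|u\|$, a sufficiently large fixed $\gamma$ gives the asserted accuracy.

By (5.3) and Lemmas 3.2, 6.1 and 6.2, each step costs $\mathcal O(PL^2)$ operations. The iteration therefore costs $\mathcal O(\delta^{-1}P^2L^5)$, which dominates the remaining $\mathcal O(N\log n+P^{3/2})$ operations. $\square$

## 7. Fast solver in three dimensions

Now let $\Omega$ be a union of cubic cells, with every boundary face declared essential or natural. Let $U_h$ be the lowest-order Nédélec space and $S_h$ the trilinear nodal space, both without the degrees of freedom on essential faces. We measure lengths in cells. The discrete problem is again $(K-zM)u=f$, where $K$ and $M$ represent $(\mu^{-1}\operatorname{curl}\cdot,\operatorname{curl}\cdot)$ and $(\varepsilon\,\cdot,\cdot)$. Here $P=\sum_Qs_Q^2$.

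Lemma 5.1 relied on the bound $t_i^2\le6a_i/s$, which says that grazing modes couple weakly to the sides of a square. To obtain this property for all three field components, we add a divergence term.

Let $\mathcal G$ be the matrix of $\nabla:S_h\to U_h$, and let $M_0$ be the mass matrix of $S_h$ with weight $\varepsilon^2\mu$. Since $K\mathcal G=0$, every solution satisfies $-z\mathcal G^{\mathsf T}Mu=\mathcal G^{\mathsf T}f$. Hence
$$
\big(K+M\mathcal GM_0^{-1}\mathcal G^{\mathsf T}M-zM\big)u=f-z^{-1}M\mathcal GM_0^{-1}\mathcal G^{\mathsf T}f. \tag{7.1}
$$
If the matrix in (7.1) is invertible, then so is $K-zM$, and the two solutions agree. The matrix $M_0$ is sparse and uniformly conditioned, so the right-hand side is computed to the required accuracy in $\mathcal O(NL)$ operations.

Give each cube its own copies of its nodes. For each node, let $B$ list the differences of consecutive copies, together with the first copy if the node lies on an essential face. There are at most eight copies, so $BB^{\mathsf T}\asymp I$. The kernel of $B$ is $S_h$.

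Let $M_{0,Q}$ be the local weighted mass matrix, and let $d_Q(u)$ be the vector of the functional $q\mapsto(\varepsilon\boldsymbol u_h,\nabla q)_Q$. Define
$$
\mathcal A(u,y)=K(u)+\sum_Q\big\|M_{0,Q}^{-1/2}\big(d_Q(u)+(B^{\mathsf T}y)_Q\big)\big\|^2,\qquad\mathcal M(u,y)=M(u).
$$
As in Lemma 3.1, eliminating $y$ from $\mathcal A-z\mathcal M$ gives the matrix in (7.1).

The interface vector $\mathsf y$ consists of $y$ and of the values $u_\Sigma$ on the edges that lie in the faces of the cubes. It has $\mathcal O(P)$ entries. The remaining unknowns belong to the mutually uncoupled spaces $V_Q$ of fields supported in $Q$ with zero tangential trace.

**Lemma 7.1.** *The space $V_Q$ has an $L^2$-orthonormal basis of products of discrete sines in which $\mathcal A-z\mathcal M$ is diagonal, with entries $\mu_Q^{-1}(a_i+a_j+a_l-k^2)$. For each field component, the coupling of these modes to $\mathsf y$ is a sum of boundedly many arrays of the forms*
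$$
w_i\,g_{jl},\qquad w_j\,g_{il},\qquad w_l\,g_{ij},\qquad\text{where } w_i^2\le Ca_i/s,\quad\|g\|\le C\|\mathsf y_Q\|. \tag{7.2}
$$
*The linear maps $\mathsf y_Q\mapsto g$ and their transposes cost $\mathcal O(s^2\log2s)$ operations.*

*Proof.* For a piecewise constant function $w$ on $[0,s]$, define the continuous piecewise linear function $\partial^*w$ by $(\partial^*w,q)=(w,q')$ for all such $q$. By Lemma 2.2, $\partial^*\psi_i$ has the nodal values $-t_i\chi_i$. These functions are orthogonal, with squared $L^2$ norms $a_i$.

For $1\le j<s$, let $\phi_j$ be the piecewise linear function with nodal values
$$
\phi_j(m)=\Big(\frac{6}{s(2+\cos\xi_j)}\Big)^{1/2}\sin m\xi_j .
$$
The $\phi_j$ are orthonormal, and their derivatives are orthogonal with squared norms $a_j$ [1, Section 2.3]. We use the basis $\psi_i\otimes\phi_j\otimes\phi_l$ for the first component of $V_Q$, and its permutations for the other two.

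For $\boldsymbol v\in V_Q$, the vector $M_{0,Q}^{-1}d_Q(\boldsymbol v)$ consists of the nodal values of $(\varepsilon_Q\mu_Q)^{-1}\sum_\alpha\partial^*_\alpha v_\alpha$. On tensor products, the definition of $\partial^*$ gives
$$
(\partial_\alpha^*v_\alpha,\partial_\beta^*v_\beta)=(\partial_\beta v_\alpha,\partial_\alpha v_\beta),\qquad\alpha\ne\beta .
$$
These terms cancel the mixed terms of $\|\operatorname{curl}\boldsymbol v\|_{L^2}^2$. Therefore
$$
\mu_Q\,\mathcal A(\boldsymbol v,0)=\sum_\alpha\Big(\|\partial^*_\alpha v_\alpha\|_{L^2}^2+\sum_{\beta\ne\alpha}\|\partial_\beta v_\alpha\|_{L^2}^2\Big),
$$
which proves the first assertion.

The coupling of $\boldsymbol v$, with coefficient vector $v$, to $\mathsf y$ is
$$
v^{\mathsf T}(K-zM)u_\Sigma+\big(d_Q(u_\Sigma)+(B^{\mathsf T}y)_Q\big)^{\mathsf T}M_{0,Q}^{-1}d_Q(\boldsymbol v).
$$
It pairs a bounded sparse function of $\mathsf y_Q$ with the values of $v_\alpha$ and $\partial^*_\alpha v_\alpha$ in the six outer layers of cells. Assign each such value to one layer containing it.

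In the direction normal to a layer, the $i$-th mode contributes one of the factors $\psi_i(1)$, $\phi_i(1)$, $t_i$ or $t_i\cos\xi_i$, up to sign. By (2.3), the square of each is at most $Ca_i/s$. In the two tangential directions, coefficients are mapped to values by diagonally scaled sine or cosine transforms of bounded norm. This gives (7.2). $\square$

**Theorem 7.1.** *Let $d=3$, assume (5.1), and let $0<\delta,\eta\le\frac12$. Outside a subset of $[\omega_0,2\omega_0]$ of measure at most $\delta\omega_0$, independent of $f$ and $\eta$, the discrete Maxwell system is uniquely solvable. It is solved there to relative accuracy $\eta$ in*
$$
\mathcal O\big(\delta^{-1}(\omega_0h)^{-2}P^2L^5\big)
$$
*floating-point operations on $\mathcal O(L)$-bit numbers. For a fixed geometry as in Lemma 2.1 and $\omega_0h$ bounded below, the cost is $\mathcal O(\delta^{-1}n^4L^7)$.*

*Proof.* Retain modes by the rule of Section 5, with $\lambda=a_i+a_j+a_l$, and let $H$ be the resulting Schur complement. The largest summand of a retained $\lambda$ is at least $0.3k^2$, so Lemma 2.3 gives $|\mathcal R_Q|\le Cs^2$. Writing $\widehat v$ for the mode coefficients, we use the diagonal scalings
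$$
W(x)=\|\mathsf y\|^2+\sum_Q\frac{k_0}s\sum_{\mathcal R_Q}\widehat v^{\,2},\qquad
\mathcal W=\|\mathsf y\|^2+\sum_Q\frac{k_0}s\sum_{\text{all modes}}\widehat v^{\,2}.
$$

We first bound $H$. The interface block of $\mathcal A-z\mathcal M$ has norm at most $C$. Fix $j$ and $l$. For modes that are not low, $a_i\le11(\lambda-k^2)$. For low modes, apply Lemma 2.3 on the intervals used in the proof of Lemma 5.1. This yields
$$
\sum_{i\text{ eliminated}}\frac{w_i^2}{|\lambda-k^2|}\le C\log2s,\qquad\sum_{i\text{ retained}}w_i^2\le C\frac{k^2}s .
$$
By (7.2), the eliminated modes of $Q$ contribute at most $C\log(2s)\|\mathsf y_Q\|^2$ to $|H(x)|$. The retained modes contribute at most $C\frac ks\sum_{\mathcal R_Q}\widehat v^{\,2}+Ck\|\mathsf y_Q\|^2$. Every interface unknown belongs to at most eight cubes, so $|H(x)|\le C(\log n)W(x)$.

For the inverse, note that $\|y\|^2\le C(\mathcal A(u,y)+\|u\|^2)$. The Euclidean norms of the edge values and of the mode coefficients are uniformly equivalent. Hence $\mathcal A+z_0\mathcal M\ge cz_0I$ in the coordinates $(\widehat v,\mathsf y)$. Since $\operatorname{tr}\mathcal W\le CP$, Lemma 5.2 gives
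$$
\|W^{1/2}H^{-1}W^{1/2}\|\le\frac{CPL}{\delta z_0}
$$
outside the exceptional set.

It remains to estimate the cost of a product with $H$. Two arrays in (7.2) with the same normal direction interact through $\mathcal O(s^2)$ factors, computed once in $\mathcal O(s^3)$ operations. Arrays with different normal directions interact through one sum of type (3.7) for each value of the third index. By Lemma 6.2, this costs $\mathcal O(s^2L^2)$.

The interface block requires $M_{0,Q}^{-1}$ only on vectors supported in the outer layers. Since $M_{0,Q}$ is sparse and uniformly conditioned, $\mathcal O(L)$ Richardson steps give the required accuracy. They involve only $\mathcal O(L)$ layers and also cost $\mathcal O(s^2L^2)$.

A product with $H$ therefore costs $\mathcal O(PL^2)$. The proof of Theorem 6.1 now applies with $\widetilde W=W$ and $\kappa=\mathcal O(PL^2/(\delta z_0))$. $\square$

## 8. Conclusion

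Exact discrete eigen-decompositions, applied on the squares of a quadtree, give nearly linear Maxwell solvers for piecewise homogeneous planar cavities with rectifiable walls and interfaces. In exact arithmetic this holds at every non-zero, non-resonant frequency. With logarithmic word length it holds at most frequencies of every octave satisfying (5.1). In three dimensions, with a fixed number of cells per wavelength, the cost at most frequencies is $N^{4/3}$ up to logarithms. These are the exponents that nested dissection would reach if matrices could be multiplied in quadratic time.

The results concern the discrete system and do not address the error of the staircase approximation. The logarithmic factors have not been optimized, and no numerical experiments are reported. It remains open whether the exceptional frequencies can be avoided in finite precision, and whether the three-dimensional exponent can be lowered.
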